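# The price of squaring in symmetric FastICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric FastICA objective function adds absolute values of expectations, and its squared version adds their squares. With the usual robust nonlinearities, both can prefer a mixture to the true sources. In this paper we ask whether this can be repaired by adding over a whole family of nonlinearities, and whether the choice between absolute values and squares then matters. With absolute values, the shifts of *tanh* identify every independent component model with finite variances and at most one Gaussian source. With squares the same family fails, even for log-concave sources arbitrarily close to the Gaussian. Our main result gives the exact cost of a repair: a squared objective function that is finite and identifies the model for all sources with $E[z^2\log^\theta(e+|z|)]<\infty$ exists if and only if $\theta\ge 1/2$. The threshold is attained by shifts and scales of *tanh*. We prove strong consistency of both new estimators, and find their limiting normal distributions under slightly stronger assumptions that involve neither densities nor fourth moments.

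## I. Introduction

Consider an observable $p$-vector generated by the independent component (IC) model
$$\mathbf x=\boldsymbol\mu+\boldsymbol\Omega\mathbf z ,$$
where $\boldsymbol\Omega$ is invertible and the sources $z_1,\dots,z_p$ are mutually independent. We use the standard assumptions

- (A1) no two of the sources are Gaussian;
- (A2) each source is standardized, that is, has mean zero and variance one.

The whitened vector $\mathbf x_{st}=\mathrm{Cov}(\mathbf x)^{-1/2}(\mathbf x-\boldsymbol\mu)$ is then an orthogonal transformation of $\mathbf z$. It remains to find an orthogonal $\mathbf U=(\mathbf u_1,\dots,\mathbf u_p)^T$ that undoes this transformation, up to order and signs.

Let $N$ be a standard normal variable. Symmetric FastICA [2] and the squared symmetric FastICA of Miettinen et al. [1] maximize
$$\sum_{j=1}^p\big|E[G(\mathbf u_j^T\mathbf x_{st})]-E[G(N)]\big|^q$$
with $q=1$ and $q=2$, respectively. The derivative of $G$ is called the nonlinearity. The efficiency comparisons in [1] favor $q=2$. In terms of consistency the two choices look alike there. The nonlinearities *pow3* and *skew* never prefer a mixture, but they overlook some non-Gaussian sources. The nonlinearities *tanh* and *gaus* can give wrong solutions [1], [3].

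A natural remedy is to use several functions $G$ at once. Sums of squares appear in [4], [5] and [7], and a sum of absolute values in [6]. In this paper we allow an arbitrary, possibly infinite, family and consider
$$\sum_{j=1}^p\int\big|E[G(\mathbf u_j^T\mathbf x_{st},t)]-E[G(N,t)]\big|^q\,\pi(dt).\tag{1}$$
Can one fixed family work for all sources satisfying (A1) and (A2)? We show that it can for $q=1$ and cannot for $q=2$. Squaring requires the growth of $G$ to rise from $x^2$ to $x^2\sqrt{\log|x|}$, and this rate suffices.

Outside FastICA, estimators with wide consistency have been built from joint characteristic functions [8] and from nonparametric likelihood [9]. The closest results are those of Laplante et al. [10] and Jha et al. [11], who add up squared 2-Wasserstein distances from the marginals to the Gaussian. By an inequality going back to [12], that criterion identifies the model under (A1) and (A2). Consistency is proved in [10] under moments of order greater than four. In [11], a one-unit estimator is shown to be asymptotically normal for a source with a smooth density and finite Fisher information, and the $r$-Wasserstein distances with $1\le r<2$ are shown to fail. The 2-Wasserstein criterion is not of the form (1), and we know of no earlier lower bound that covers all criteria of this form.

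Section II contains the two constructions and the matching lower bounds. The estimators are studied in Section III and their efficiency in Section IV. Proofs are in the Appendix.

## II. FastICA functionals

### A. Families of nonlinearities

Fix $q\in\{1,2\}$ and a $\sigma$-finite measure $\pi$. Write $\|\cdot\|$ for the norm of $L^q(\pi)$, and $\langle f,g\rangle=\int fg\,d\pi$.

**Definition 1.** A *family* is a real, jointly measurable function $G(x,t)$ such that $x\mapsto G(x)=G(x,\cdot)$ is continuous from $\mathbb R$ to $L^q(\pi)$. For a standardized $z$, let
$$\nu_z(t)=E[G(z,t)]-E[G(N,t)],\qquad D_q(z)=\|\nu_z\|^q .$$
We call $D_q(z)$ finite if the expectations exist for almost all $t$ and $\nu_z\in L^q(\pi)$.

Thus (1) equals $\sum_jD_q(\mathbf u_j^T\mathbf x_{st})$. The deflation-based functional maximizes the terms one at a time. Adding a quadratic polynomial in $x$ to $G(x,t)$ does not change $\nu_z$.

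The consistency conditions of [1] concern two independent standardized sources and an arbitrary $2\times2$ orthogonal matrix. For families they read
$$D_q(\mathbf u_1^T\mathbf z)\le\max\{D_q(z_1),D_q(z_2)\},$$
which is called *def*, and
$$D_q(\mathbf u_1^T\mathbf z)+D_q(\mathbf u_2^T\mathbf z)\le D_q(z_1)+D_q(z_2),$$
which is called *sym* for $q=1$ and *sym2* for $q=2$. We also want the maximizer to be unique, in every dimension.

**Definition 2.** For $\theta\ge0$, let $\mathcal P_\theta$ be the class of standardized variables with $E[z^2\log^\theta(e+|z|)]<\infty$. A family *separates* $\mathcal P_\theta$ if

1. $D_q$ is finite on $\mathcal P_\theta$, and
2. for every $p$ and all independent $z_1,\dots,z_p\in\mathcal P_\theta$ satisfying (A1), the orthogonal maximizers of $\sum_jD_q(\mathbf u_j^T\mathbf z)$ are exactly the signed permutation matrices.

Notice that membership in $\mathcal P_0$ is just (A2).

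### B. Symmetric approach

Write $\ell(x)=\log\cosh x$. The *shift family* consists of the nonlinearities $\tanh(x-b)$, $b\in\mathbb R$, with Lebesgue measure and $q=1$:
$$D_1(z)=\int_{\mathbb R}\big|E[\ell(z-b)]-E[\ell(N-b)]\big|\,db .$$
To fit Definition 1, we subtract the first-order Taylor polynomial of $\ell(x-b)$ at $x=0$ and take
$$G(x,b)=\int_0^x(x-y)\,\mathrm{sech}^2(y-b)\,dy.\tag{2}$$
Then $\|G(x)\|=x^2$.

### C. Squared symmetric approach

The *shift-scale family* consists of the nonlinearities $\tanh(ax-b)$, $0<a\le1$, $b\in\mathbb R$, with measure $a^{-5}\,da\,db$ and $q=2$:
$$D_2(z)=\int_0^1\!\!\int_{\mathbb R}\big(E[\ell(az-b)]-E[\ell(aN-b)]\big)^2\,db\,\frac{da}{a^5}.$$
Here we subtract the second-order Taylor polynomial and take
$$G(x,a,b)=a^2\int_0^x(x-y)\big(\mathrm{sech}^2(ay-b)-\mathrm{sech}^2b\big)\,dy.\tag{3}$$
Lemma 1 in the Appendix gives $\|G(x)\|=O(x^2\sqrt{\log|x|})$.

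**Theorem 1.** *Take the shift family with $(q,\theta)=(1,0)$, or the shift-scale family with $(q,\theta)=(2,1/2)$. Then $D_q$ is finite on $\mathcal P_\theta$ and vanishes only at the Gaussian distribution. For independent $z_1,\dots,z_p\in\mathcal P_\theta$ and a unit vector $\mathbf u$,*
$$\|\nu_{\mathbf u^T\mathbf z}\|\le\sum_{j=1}^pu_j^2\,\|\nu_{z_j}\|.\tag{4}$$
*Under (A1) the inequality is strict whenever $\mathbf u$ has at least two nonzero entries. Consequently the family separates $\mathcal P_\theta$, and the deflation-based functional also recovers the sources.*

Subadditive projection indices go back to Huber [13]. The non-strict part of (4) is proved by the classical argument for Zolotarev's ideal metrics [14]. Indeed, $D_1$ is a smoothed version of his metric $\zeta_2$. Related metrics based on smoothing and on integration over frequencies are found in [15] and [16].

### D. Function G

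We now show that neither growth rate can be lowered. Call a family *degenerate* if its even part $(G(x)+G(-x))/2$ is a polynomial in $x$ of degree at most two. For such a family, (1) vanishes identically whenever the sources are symmetric.

Our counterexamples consist of two independent copies $z_1,z_2$ of a symmetric standardized variable such that
$$D_q\Big(\frac{z_1+z_2}{\sqrt2}\Big)>D_q(z_1).\tag{5}$$
By symmetry, both outputs of the $45^\circ$ rotation then score higher than the sources. Hence *def* fails, and so does *sym* or *sym2*. Write $\phi$ for the standard normal density.

**Theorem 2.** *Let $q\in\{1,2\}$, and let $G$ be a nondegenerate family with $\|G(x)\|=o(x^2)$ as $|x|\to\infty$. There is a smooth, even, compactly supported function $\eta$ such that, for all sufficiently small $\varepsilon>0$, $\phi+\varepsilon\eta$ is a standardized log-concave density for which (5) holds.*

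The theorem covers *tanh* and *gaus*, whose failure therefore does not require multimodal sources. It also covers the Cramér–von Mises, Anderson–Darling, energy and 1-Wasserstein distances to the Gaussian. More generally, it covers every nondegenerate maximum mean discrepancy [17] with a continuous kernel satisfying $k(x,x)=o(x^4)$.

The theorem also applies to the shift family once its absolute values are replaced by squares. In (2) we have $0\le G(x,b)\le2|x|$, so that $\int G(x,b)^2db\le2|x|^3$. *The same family thus satisfies sym for all standardized sources and violates sym2.* Our main result shows that, with squares, quadratic growth is not enough either.

**Theorem 3.** *Let $q=2$, and let $G$ be a nondegenerate family with*
$$\|G(x)\|=o\big(x^2\sqrt{\log|x|}\big),\qquad |x|\to\infty .$$
*Then (5) holds for some smooth, symmetric, standardized density with moments of all orders.*

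The proof uses sources that carry part of their variance in rare large values. A $45^\circ$ rotation divides these values by $\sqrt2$, and the logarithm counts the rotations needed to bring them to ordinary size.

Finiteness of the objective function itself limits the growth of $G$. The following consequence therefore needs no growth assumption.

**Corollary 1.** *For $q=1$, some family separates $\mathcal P_0$. For $q=2$, some family separates $\mathcal P_\theta$ if and only if $\theta\ge1/2$.*

The obstruction comes from squaring each expectation in (1). Squaring the whole integral $D_1$ is harmless, by (4) and Jensen's inequality.

## III. Asymptotic properties of the estimators

In this section $G$, $q$ and $\theta$ are as in Theorem 1. Given a random sample of size $n$, let $\hat{\mathbf S}$ be the sample covariance matrix with divisor $n$. Put $\hat{\boldsymbol\Gamma}=(\hat\gamma_{jl})=\hat{\mathbf U}\hat{\mathbf S}^{-1/2}$, where $\hat{\mathbf U}$ is any measurable global maximizer of (1) for the empirical distribution. The set of solutions is affine equivariant, so we take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Omega=\mathbf I_p$.

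Each source selects its own nonlinearity from the family. Let $J_j=\mathrm{sign}(\nu_{z_j})$ for $q=1$ and $J_j=\nu_{z_j}$ for $q=2$, and define
$$g_j(x)=\langle J_j,G'(x)\rangle .$$
Write
$$\mu_j=E[g_j(z_j)],\quad\sigma_j^2=\mathrm{Var}[g_j(z_j)],\quad\lambda_j=E[g_j(z_j)z_j],\quad\delta_j=E[g_j'(z_j)],$$
and $\beta_j=\lambda_j-\delta_j$. For a single nonlinearity, the sign of the corresponding quantity has to be assumed [1], [2]. Here it is automatic.

**Theorem 4.** *If the sources belong to $\mathcal P_\theta$ and satisfy (A1), then $\hat{\boldsymbol\Gamma}\to\mathbf I_p$ almost surely, after a suitable choice of the order and signs of its rows. Moreover,*
$$\beta_j\ge2D_q(z_j),\qquad j=1,\dots,p.$$

For the limiting distribution we need slightly more:

- (A3) For the shift family, no source is Gaussian and $E|z_j|^{2+\epsilon}<\infty$ for all $j$ and some $\epsilon>0$. For the shift-scale family, $z_j\in\mathcal P_1$ for all $j$.

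**Theorem 5.** *Assume (A1)–(A3), choose the rows as in Theorem 4, and let $T_{jl}=n^{-1}\sum_{i=1}^n(g_j(z_{ij})-\mu_j)z_{il}$. For $j\ne l$,*
$$\sqrt n\,\hat\gamma_{jl}=\frac{\sqrt n\,T_{jl}-\sqrt n\,T_{lj}+(\delta_l-\lambda_j)\sqrt n\,\hat S_{jl}}{\beta_j+\beta_l}+o_P(1).$$

**Corollary 2.** *Under the same assumptions, the off-diagonal elements of $\sqrt n\,\hat{\boldsymbol\Gamma}$ are jointly asymptotically normal with mean zero and variances*
$$ASV(\hat\gamma_{jl})=\frac{\sigma_j^2-\lambda_j^2+\sigma_l^2-\lambda_l^2+\beta_l^2}{(\beta_j+\beta_l)^2}.$$

These expressions have the form known for fixed nonlinearities [1], [18]. Thus estimating the $g_j$ from the data adds nothing to the limiting variance.

## IV. Efficiency comparisons

As in [1], we measure the accuracy for a pair of sources by $V_{jl}=ASV(\hat\gamma_{jl})+ASV(\hat\gamma_{lj})$. Theorem 4 and Corollary 2 give
$$V_{jl}\le1+\frac{\sigma_j^2+\sigma_l^2}{2\,(D_q(z_j)+D_q(z_l))^2}.$$
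For the shift family $|g_j'|\le2$, so $\sigma_j^2\le4$. For the shift-scale family, the Cauchy–Schwarz inequality gives $\sigma_j^2\le\kappa D_2(z_j)$ with $\kappa=\max_jE\|G'(z_j)\|^2$. The two estimators therefore satisfy, respectively,
$$V_{jl}\le1+\frac{4}{(D_1(z_j)+D_1(z_l))^2}\qquad\text{and}\qquad V_{jl}\le1+\frac{\kappa}{2\,(D_2(z_j)+D_2(z_l))}.$$

For example, let both sources follow a mixture of the standardized Laplace and uniform distributions, with weights $w$ and $1-w$. As $w\to2/7$ the excess kurtosis tends to zero, and by the formulas in [1], $V_{jl}\to\infty$ for all three *pow3* estimators. The bounds above stay bounded, because $D_q$ is continuous and positive for $0\le w\le1$. We do not claim that the new estimators are more efficient for every pair of sources.

## V. Conclusions

Once FastICA may use a family of nonlinearities, absolute values and squares differ in what they can identify. With absolute values, the shifts of *tanh* suffice under the bare model assumptions. With squares no family does, and the additional moment requirement is exactly half a power of the logarithm. In return, the squared estimator has a limit theory that allows a Gaussian source.

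The threshold concerns population objective functions. It says nothing about sample maximizers when the population objective is infinite. Our results also leave aside local maxima and the convergence of algorithms. In computations, the integrals must be approximated with increasing accuracy, since Theorem 2 rules out any fixed finite grid of *tanh* functions.

## Appendix

The letter $C$ denotes finite constants that may change from line to line. Integrals of $L^q$-valued functions are Bochner integrals. They agree with the pointwise integrals of Definition 1 whenever the norm is integrable.

**Lemma 1.** *The families (2) and (3) are twice continuously differentiable maps into $L^q(\pi)$. With $\theta$ as in Theorem 1,*
$$\|G^{(k)}(x)\|\le C(1+|x|)^{2-k}\log^\theta(e+|x|),\qquad k=0,1,2.$$

*Proof.* Both have the form $G(x)=\int_0^x(x-y)G''(y)\,dy$, so it suffices to check continuity and the bound for the integrand $G''$. In (2), $G''(x)$ is a translate of $\mathrm{sech}^2\in L^1$. In (3), $G''(0)=0$. Since $\int(\mathrm{sech}^2(c-b)-\mathrm{sech}^2b)^2db\le C\min(c^2,1)$, we get
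$$\|G''(x)-G''(y)\|^2\le C\int_0^1\min\{a^2(x-y)^2,1\}\frac{da}a\le C\log(1+(x-y)^2).\qquad\square$$

### Proof of Theorem 1

Finiteness follows from Lemma 1. Put
$$h_z(a,b)=E[\ell(az-b)]-E[\ell(aN-b)].$$
Then $h_z(-a,b)=h_{-z}(a,b)=h_z(a,-b)$. In particular, $D_q(-z)=D_q(z)$.

Let $\xi$ be an independent logistic variable with density $\frac12\mathrm{sech}^2$. Its characteristic function is
$$\psi(s)=\frac{\pi s/2}{\sinh(\pi s/2)}=\prod_{k\ge1}\Big(1+\frac{s^2}{4k^2}\Big)^{-1}.$$
Suppose $h_z(a,\cdot)=0$ for some $a\neq0$. Differentiating twice in $b$ shows that $az+\xi$ and $aN+\xi$ have the same density. Since $\psi$ has no zeros, $z$ is Gaussian. Hence $h_z(a,\cdot)\ne0$ for every non-Gaussian $z$ and every $a\neq 0$.

Next replace the $z_j$ one by one with independent standard normal variables $N_j$. With $W_j=\sum_{l<j}u_lz_l+\sum_{l>j}u_lN_l$, this gives
$$h_{\mathbf u^T\mathbf z}(a,b)=\sum_{j=1}^pE[h_{z_j}(au_j,\,b-aW_j)].\tag{6}$$
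Averaging over translations does not increase an $L^q(db)$ norm.

For the shift-scale family, (6) and the substitution $a|u_j|\mapsto a$ yield
$$\|\nu_{\mathbf u^T\mathbf z}\|\le\sum_ju_j^2\Big(\int_0^{|u_j|}\!\!\int h_{z_j}(a,b)^2\,db\,\frac{da}{a^5}\Big)^{1/2}.$$
This proves (4). The inequality is strict if $0<|u_j|<1$ for some non-Gaussian $z_j$, which is the case under the stated conditions.

For the shift family, let $0<c\le1$. The function
$$\frac{\psi(s)}{\psi(cs)}=\prod_{k\ge1}\Big(c^2+\frac{1-c^2}{1+s^2/(4k^2)}\Big)$$
is a continuous limit of characteristic functions. Hence $\xi$ is distributed as $c\xi+\xi_c$ for an independent integrable $\xi_c$. Also $\ell(x)+\log2=E|x+\xi|$, since both sides have the same second derivative and the same asymptotes. It follows that
$$h_z(c,b)=c\,E\big[h_z\big(1,(b-\xi_c)/c\big)\big],\qquad\text{and so}\qquad\int|h_z(c,b)|\,db\le c^2D_1(z).$$
Together with (6) at $a=1$, this proves (4).

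For strictness, relabel the sources so that $z_1$ is non-Gaussian and $0<|u_1|<1$. The function $h_{z_1}(u_1,\cdot)$ is nonzero, and by (2) its integral is $u_1^2(Ez_1^2-1)=0$. It therefore takes both signs. As $W_1$ has a positive Gaussian density, the averaging in the first term of (6) strictly decreases the $L^1$ norm.

In both cases, Jensen's inequality gives $D_q(\mathbf u^T\mathbf z)\le\sum_ju_j^2D_q(z_j)$, with the same strictness. Sum this over the rows of an orthogonal matrix. The objective function is then at most $\sum_jD_q(z_j)$, with equality exactly when each row has one nonzero entry. The strict inequality also shows that each successive deflation step selects a coordinate vector, up to sign. $\square$

### Notation for the lower bounds

For symmetric sources only the even part of $G$ matters. In the next two proofs we may therefore assume that $G$ is even and that $E[G(N)]=0$. Write
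$$A(f)=\int G(x)f(x)\,dx,\qquad(f\circ g)(x)=\sqrt2\,(f*g)(\sqrt2x).$$
For a standardized density $f$, inequality (5) says that $\|A(f\circ f)\|>\|A(f)\|$.

For complex $u$ with $\mathrm{Re}\,u>0$, let
$$\phi_u(x)=(2\pi u)^{-1/2}e^{-x^2/(2u)},\qquad m(u)=A(\phi_u).$$
We have $\int\phi_u=1$ and $\int x^2\phi_u=u$, and Fourier transformation gives
$$\phi_u\circ\phi_{u'}=\phi_{(u+u')/2}.\tag{7}$$
Since $G$ grows polynomially, $m$ is holomorphic with values in complex $L^q(\pi)$. Also $m(1)=0$. The values of $m$ on any interval of positive numbers determine the even function $G$. This follows by applying a linear functional and using uniqueness of the Laplace transform in the variable $x^2$.

### Proof of Theorem 2

Let $\mathcal E$ be the space of even $\eta\in L^1((1+x^2)dx)$ with $\int\eta=\int x^2\eta=0$. Its smooth, compactly supported elements are dense: approximate first, and then correct the two integrals with two fixed even bump functions. For such an element and small $\varepsilon$, the function $f=\phi+\varepsilon\eta$ is a standardized density with $(\log f)''=-1+O(\varepsilon)$ uniformly. Moreover,
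$$A(f)=\varepsilon A(\eta),\qquad A(f\circ f)=2\varepsilon A(\eta\circ\phi)+O(\varepsilon^2).$$
If the theorem is false, then
$$\|2A(\eta\circ\phi)\|\le\|A(\eta)\|$$
for all these $\eta$. By continuity, the same holds on all of $\mathcal E$.

For $s,s'>0$, take $\eta=(\phi_{1+s}-\phi)/s-(\phi_{1+s'}-\phi)/s'$, and put $M(s)=m(1+s)/s$. By (7),
$$\|M(s/2)-M(s'/2)\|\le\|M(s)-M(s')\|.$$
The growth assumption gives $M(s')\to0$ as $s'\to\infty$. Hence $\|M(s/2)\|\le\|M(s)\|$, and so $\|M(s)\|\le\|M(2^ks)\|\to0$. Thus $m=0$ on $(1,\infty)$ and $G=0$, contrary to nondegeneracy. $\square$

### Proof of Theorem 3

Assume that $\|A(f\circ f)\|\le\|A(f)\|$ for every density $f$ of the stated kind. We show that $G$ is quadratic. Put $F_k=2^{-k}m(2^k)$. The growth assumption gives
$$\|F_k\|=o(\sqrt k).\tag{8}$$
In the sector $|\arg u|\le\pi/4$ we have $|\phi_u|\le C\phi_{\sqrt2|u|}$. Since $\|G(x)\|\le C(1+|x|)^{5/2}$, it follows that $\|m(u)\|\le C(1+|u|)^{5/4}$ there. Cauchy's estimate on discs of radius $w/8$ then yields
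$$\|m'(s)\|+\|m''(s)\|\le Cw^{1/4}\qquad\text{for }w\ge4,\ |s-w/2|\le1/2.\tag{9}$$

*Step 1: test densities.* Let $\Delta_r=\{u\in\mathbb C:|u-1/2|\le r\}$. Choose
$$0<r<r'\le1/4,\qquad v=1/2+r',\qquad u\in\Delta_r,\qquad|\zeta|=1 .$$
The constants below do not depend on these choices, nor on $\varepsilon$, $k$ or $K$.

Put $\eta=\mathrm{Re}(\zeta\,\partial_u^2\phi_u)$. This function is even and satisfies $\int\eta=\int x^2\eta=0$. As $\mathrm{Re}(1/u)\ge1/(1/2+r)$ on $\Delta_r$,
$$|\eta(x)|\le C(1+x^4)e^{-x^2/(1+2r)}\le C(r'-r)^{-2}\phi_v(x).$$
Hence there is an absolute constant $c_0\in(0,1/8]$ such that $\phi_v+\varepsilon\eta\ge0$ whenever $0<\varepsilon\le c_0(r'-r)^2$. For such $\varepsilon$ and for $w=2^k$, $k\ge2$, define
$$f=(1-\tau)(\phi_v+\varepsilon\eta)+\tau\phi_w,\qquad\tau=\frac{1-v}{w-v}.$$
This is a smooth, symmetric, standardized density with all moments.

By differentiating (7) we obtain
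$$\begin{aligned}
e_0&:=A(\eta)=\mathrm{Re}\,[\zeta m''(u)],\\
e_1&:=2A(\eta\circ\phi_v)=\tfrac12\mathrm{Re}\,[\zeta m''((u+v)/2)],\\
e_2&:=A(\eta\circ\eta)=\tfrac1{32}\mathrm{Re}\,[\zeta^2m^{(4)}(u)+m^{(4)}(\mathrm{Re}\,u)].
\end{aligned}$$
These three vectors are uniformly bounded. By (9),
$$A((\phi_v+\varepsilon\eta)\circ\phi_w)=m\Big(\frac{v+w}2\Big)+\frac\varepsilon4\mathrm{Re}\Big[\zeta m''\Big(\frac{u+w}2\Big)\Big]=m(w/2)+O(w^{1/4}).$$
Write $y_k=m(v)+(1-v)F_k$. Using $\tau=(1-v)/w+O(w^{-2})$ and $m(w)=O(w^{5/4})$, we find
$$\begin{aligned}
A(f)&=y_k+\varepsilon e_0+O(w^{-3/4}),\\
A(f\circ f)&=y_{k-1}+\varepsilon e_1+\varepsilon^2e_2+O(w^{-3/4}).
\end{aligned}$$

*Step 2: averaging over scales.* Square the assumed inequality and expand both Hilbert norms. In view of (8),
$$2\langle y_{k-1},\varepsilon e_1+\varepsilon^2e_2\rangle-2\varepsilon\langle y_k,e_0\rangle\le\|y_k\|^2-\|y_{k-1}\|^2+C\varepsilon^2+C2^{-k/2}.$$
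Average this over $k=2,\dots,K+1$, and put $Y=K^{-1}\sum_{k=1}^Ky_k$. The squared norms telescope, and the average of $y_2,\dots,y_{K+1}$ differs from $Y$ by $(y_{K+1}-y_1)/K$. Therefore
$$2\varepsilon\langle Y,e_1-e_0\rangle+2\varepsilon^2\langle Y,e_2\rangle\le C\varepsilon^2+C\omega_K,\qquad\omega_K=\frac{1+\|F_{K+1}\|^2}{K}.\tag{10}$$
By (8), $\omega_K\to0$. This is where the exact growth rate is used.

Let $c_v=m(v)/(1-v)$, and define the holomorphic functions
$$Q_K(u)=\Big\langle\frac1K\sum_{k=1}^KF_k,\ m''(u)\Big\rangle,\qquad Q_{K,v}(u)=Q_K(u)+\langle c_v,m''(u)\rangle .$$
Then $\langle Y,m''(u)\rangle=(1-v)Q_{K,v}(u)$, where $1-v\ge1/4$. Choose $\zeta$ to maximize the first term of (10). For all $u\in\Delta_r$ we get
$$\Big|Q_{K,v}(u)-\frac12Q_{K,v}\Big(\frac{u+v}2\Big)\Big|\le\varepsilon\sup_{\Delta_r}|Q_K''|+C\varepsilon+\frac{C\omega_K}\varepsilon .\tag{11}$$

*Step 3: a bound uniform in $K$.* The averages of the $F_k$ may be unbounded, so we cannot yet pass to the limit. Let $B_K(r)=\sup_{\Delta_r}|Q_K|$. We have $(u+v)/2\in\Delta_{r'}$, and Cauchy's estimate gives $\sup_{\Delta_r}|Q_K''|\le2B_K(r')/(r'-r)^2$. With $\varepsilon=c_0(r'-r)^2$, inequality (11) implies
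$$B_K(r)\le\tfrac34B_K(r')+C(r'-r)^{-2}.$$
We iterate this along $r_i=\frac14-\frac18(0.9)^i$, a device familiar from elliptic regularity theory [19]. Since $B_K(1/4)$ is finite for each $K$, the remainder tends to zero and
$$B_K(1/8)\le C\sum_{i\ge0}(0.75/0.81)^i .$$
The right side is finite and does not depend on $K$.

*Step 4: passage to the limit.* By Montel's theorem, a subsequence of $Q_K$ converges to some $Q$, locally uniformly in the interior of $\Delta_{1/8}$. Fix $v\in(1/2,5/8)$, so that $r'=v-1/2<1/8$, and put $Q^v=Q+\langle c_v,m''\rangle$. In (11), let first $K\to\infty$ along the subsequence, then $\varepsilon\to0$, and then $r\uparrow r'$. This gives
$$Q^v(u)=\tfrac12Q^v((u+v)/2),\qquad u\in\Delta_{r'}.$$
The maximum of $|Q^v|$ on $\Delta_{r'}$ is thus at most half of itself, so $Q^v=0$ there.

The function $Q$ does not depend on $v$. For $v,v'\in(1/2,5/8)$, subtraction therefore shows that $\langle c_v-c_{v'},m''(u)\rangle=0$ near $u=1/2$, and hence for all $u$. So $\langle c_v-c_{v'},m(u)\rangle$ is affine. It vanishes at $u=1$, and is thus a constant multiple of $1-u$. Evaluating at $v$ and at $v'$ gives
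$$\langle c_v-c_{v'},c_v\rangle=\langle c_v-c_{v'},c_{v'}\rangle,$$
that is, $c_v=c_{v'}$. Consequently $m(v)=(1-v)c$ on an interval, for a fixed $c\in L^2(\pi)$. Since $m$ determines $G$, we conclude that $G(x)=(1-x^2)c$. This contradicts nondegeneracy. $\square$

### Proof of Corollary 1

The existence statements follow from Theorem 1. Suppose that $q=2$, $\theta<1/2$, and $G$ separates $\mathcal P_\theta$. Then $G$ is nondegenerate. We claim that its even part $G_e$ satisfies $\|G_e(x)\|=O(x^2\log^\theta(e+x))$ as $x\to\infty$.

Otherwise there are $2\le x_1<x_2<\cdots$ with $\|G_e(x_k)\|\ge4^kx_k^2\log^\theta(e+x_k)$. Put $p_k=2^{-k}/(x_k^2\log^\theta(e+x_k))$. For $s\in\{0,1\}^{\mathbb N}$, let $z_s$ be symmetric with
$$P(|z_s|=x_k)=s_kp_k,\qquad P(|z_s|=1)=1-\sum_ks_kp_kx_k^2,$$
and with the remaining mass at zero. Each $z_s$ belongs to $\mathcal P_\theta$.

The difference $\nu_{z_s}-\nu_{z_0}$ equals $S(s)=\sum_ks_kp_kG_e(x_k)$ plus a linear combination of $G_e(0)$ and $G_e(1)$. Finiteness of $D_2$ therefore implies that, for every $s$, the series converges absolutely almost everywhere and $S(s)\in L^2(\pi)$.

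Changing $s_k$ changes $S$ by a vector of norm at least $2^k$. If the $s_k$ are independent fair coin flips, it follows that $P(\|S\|\ge2^{k-1})\ge1/2$ for every $k$. Then $\|S\|=\infty$ with positive probability, a contradiction. The claim follows.

Theorem 3 now applies to $G_e$ and gives symmetric sources in $\mathcal P_\theta$ satisfying (5). They are non-Gaussian, since (5) is strict. As $G$ and $G_e$ have the same $D_2$ on symmetric variables, $G$ does not separate $\mathcal P_\theta$. $\square$

### Proof of Theorem 4

We use the strong law of large numbers for independent, identically distributed elements of a separable Banach space with integrable norm [20]. Applied to continuous functions on a compact parameter set, it gives a uniform strong law whenever there is an integrable envelope.

Lemma 1 provides such an envelope for $G(\boldsymbol\gamma^T\mathbf z-c)$, with $(\boldsymbol\gamma,c)$ in a compact set. Also $\bar{\mathbf z}\to\mathbf 0$ and $\hat{\mathbf S}\to\mathbf I_p$ almost surely. Hence the empirical objective function converges almost surely to the continuous function (1), uniformly over orthogonal matrices. By Theorem 1, all limit points of $\hat{\mathbf U}$ are signed permutations.

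For the second claim, take $N$ independent of $z_j$ and put $\chi(s)=\langle J_j,\nu_{z_j\cos s+N\sin s}\rangle$. By Lemma 1 and dominated convergence, $\chi$ is twice continuously differentiable, with
$$\chi(0)=D_q(z_j),\qquad\chi'(0)=0,\qquad\chi''(0)=\delta_j-\lambda_j.$$
Hölder's inequality and (4) give $\chi(s)\le D_q(z_j)\cos^2s$. Comparing second derivatives at zero proves the claim. $\square$

### Proof of Theorem 5

Since fourth moments are not assumed, we first standardize each source separately. Put
$$w_{ij}=(z_{ij}-\bar z_j)/\hat S_{jj}^{1/2},\qquad\mathbf y_i=\hat{\boldsymbol\Gamma}(\mathbf z_i-\bar{\mathbf z})=(\mathbf I_p+\mathbf R)\mathbf w_i .$$
By Theorem 4, $\mathbf R=(r_{jl})\to\mathbf 0$ almost surely. Let $\rho_n=\|\mathbf R\|+n^{-1/2}$. For $j\ne l$, independence and (A2) give
$$\hat S_{jl}=\frac1n\sum_iz_{ij}z_{il}+O_P(n^{-1})=O_P(n^{-1/2}).$$
The $\mathbf y_i$ have sample covariance matrix $\mathbf I_p$. Expanding this identity yields
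$$r_{jj}=o_P(\rho_n),\qquad r_{jl}+r_{lj}=-\hat S_{jl}+o_P(\rho_n).\tag{12}$$

*Estimating equations.* Let $\hat\nu_j$ and $\hat J_j$ be the versions of $\nu_{z_j}$ and $J_j$ for the empirical distribution of the $y_{ij}$. By the uniform strong law, $\hat\nu_j\to\nu_{z_j}$ in norm almost surely.

For $q=1$, both functions are real analytic in $b$, because $\ell$ extends analytically to a strip with linear growth. Neither vanishes identically, since neither distribution is Gaussian. They are therefore nonzero almost everywhere. In particular, the $L^1$ norm is differentiable along $C^1$ curves through $\hat\nu_j$.

For either $q$, rotate rows $j$ and $l$ of the maximizer and differentiate with respect to the angle. This gives
$$\langle\hat J_j,M_{jl}\rangle=\langle\hat J_l,M_{lj}\rangle,\qquad M_{jl}=\frac1n\sum_iG'(y_{ij})y_{il}.\tag{13}$$
Almost surely, the functionals $\hat J_j$ are uniformly bounded and converge to $J_j$ at every element of $L^q(\pi)$. For $q=1$ this follows from dominated convergence, since $\nu_{z_j}\ne0$ almost everywhere. The convergence is therefore uniform on compact subsets of $L^q(\pi)$.

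*Linearization.* Regard $M_{jl}$ as a function of $\mathbf R$. Its partial derivatives are averages of $G''(y_{ij})w_{ik}y_{il}$ and of $G'(y_{ij})w_{ik}$. Apply the uniform strong law, with the matrix, the locations and the scales as parameters and with the envelope from Lemma 1. Uniformly on the segment from $\mathbf 0$ to $\mathbf R$, the derivatives converge to $E[G''(z_j)z_kz_l]$ and $E[G'(z_j)z_k]$. These vanish unless $k=l$ and $k=j$, respectively. Thus
$$M_{jl}=M_{jl}^0+r_{jl}E[G''(z_j)]+r_{lj}E[G'(z_j)z_j]+o_P(\rho_n),\tag{14}$$
where $M_{jl}^0=n^{-1}\sum_iG'(w_{ij})w_{il}$.

*The leading term.* We work in a Hilbert space $H$ that embeds continuously in $L^q(\pi)$. For $q=2$, take $H=L^2(\pi)$, so that $\|G'(x)\|_H^2\le C(1+x^2)\log(e+|x|)$.

For $q=1$, take $H=L^2((1+|b|)^{1+\epsilon}db)$, which embeds in $L^1$ by the Cauchy–Schwarz inequality. Here $G'(x,b)=\tanh(x-b)+\tanh b$ is bounded in absolute value by $2\min\{1,e^{-2(|b|-|x|)}\}$. Hence $G'$ is continuous into $H$, with $\|G'(x)\|_H^2\le C(1+|x|)^{2+\epsilon}$. In both cases, (A3) makes the bound integrable.

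Put $V_i=G'(z_{ij})-E[G'(z_j)]$ and $\hat V_i=G'(w_{ij})-n^{-1}\sum_kG'(w_{kj})$. Then $M_{jl}^0=\hat S_{ll}^{-1/2}n^{-1}\sum_i\hat V_iz_{il}$. By independence of the sources and the uniform strong law,
$$E\Big[\Big\|\frac1{\sqrt n}\sum_i(\hat V_i-V_i)z_{il}\Big\|_H^2\ \Big|\ z_{1j},\dots,z_{nj}\Big]=\frac1n\sum_i\|\hat V_i-V_i\|_H^2\to0$$
almost surely. Therefore
$$\sqrt n\,M_{jl}^0=\frac1{\sqrt n}\sum_iV_iz_{il}+o_P(1).$$
The summands are independent, identically distributed, centered and square integrable in a separable Hilbert space. The central limit theorem holds under these conditions [20], so $\sqrt n\,M_{jl}^0$ is tight in $L^q(\pi)$. Uniform convergence of $\hat J_j$ on compact sets now gives $\langle\hat J_j,M_{jl}^0\rangle=T_{jl}+o_P(n^{-1/2})$.

Substituting (14) into (13), we obtain
$$T_{jl}+\delta_jr_{jl}+\lambda_jr_{lj}=T_{lj}+\delta_lr_{lj}+\lambda_lr_{jl}+o_P(\rho_n).$$
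By (12), this becomes
$$(\beta_j+\beta_l)r_{jl}=T_{jl}-T_{lj}+(\delta_l-\lambda_j)\hat S_{jl}+o_P(\rho_n).$$
Theorems 1 and 4 together with (A1) give $\beta_j+\beta_l>0$. Hence $\|\mathbf R\|=O_P(n^{-1/2})+o_P(\rho_n)$, and so $\rho_n=O_P(n^{-1/2})$. Since $\hat\gamma_{jl}=r_{jl}\hat S_{ll}^{-1/2}$, the theorem follows. $\square$

### Proof of Corollary 2

Put $\tilde g_j(x)=g_j(x)-\mu_j-\lambda_jx$. Up to $o_P(1)$, the numerator in Theorem 5 is a normalized sum of independent copies of
$$\tilde g_j(z_j)z_l-\tilde g_l(z_l)z_j-\beta_lz_jz_l .$$
Because $E[\tilde g_j(z_j)z_j]=0$ for every $j$, the three centered terms are uncorrelated. Their variances are $\sigma_j^2-\lambda_j^2$, $\sigma_l^2-\lambda_l^2$ and $\beta_l^2$. The multivariate central limit theorem completes the proof. $\square$
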